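\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cb}{\bar c}

\title{Optimal Sale of Data to a Competitor in a Hotelling Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradwohl and Tennenholtz study a Hotelling duopoly in which one firm knows all consumers' locations and may sell some of them to its rival. They find the sale that maximizes joint profits when consumers value the good highly enough or are uniformly distributed. We solve the problem under the model's standing assumptions alone (a covered market and a continuous, positive density), and we let the seller commit to disclose any information about locations. We give a formula for the maximal joint profit and a mechanism that attains it. This mechanism earns strictly more than every sale of exact locations, by a factor that is unbounded across distributions. Among sales of exact locations, every optimal one consists of at most two intervals, and we find the exact threshold above which the Gradwohl--Tennenholtz sale is optimal. Finally, random disclosure can raise every consumer's expected utility above its no-sharing level while earning the firms more than the Pareto-improving mechanism of those authors.
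\end{abstract}

\section{Introduction}

A firm that sells consumer data to a rival need not hand over individual records. It can instead sort consumers into audiences of its own design, and report only the audience to which a consumer belongs. The composition of an audience determines the price the rival quotes to it, and so also the price that the seller must beat. Which audiences should the seller create? How much do the firms lose by trading only exact records? And can the added flexibility help consumers too?

We address these questions in the model of Gradwohl and Tennenholtz \cite{GT23}. Firms $A$ and $B$ sit at the endpoints $0$ and $1$ of a Hotelling line. Consumers have distribution $F$ with a continuous, positive density, transportation cost $t$, and value $v>2t$. Firm $B$ knows every location and firm $A$ knows none. In \cite{GT23}, firm $B$ sells the exact locations of a set of consumers; we call this a \emph{location mechanism}. Let $\beta=1-F(1/2)$. Proposition~2 of \cite{GT23} shows that selling $[0,1/2]$ maximizes joint profits among location mechanisms when $v>5t/(2\beta)$. Apart from the uniform distribution, lower values are left open. Proposition~3 of \cite{GT23} finds the most profitable location mechanism that harms no consumer.

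Our main result, Proposition~\ref{prop:main}, finds the firm-optimal mechanism for all such $F$ and $v$, and among all ways of disclosing information about locations. Let $X=t(1-2\theta)$ be the premium that the consumer at $\theta$ would pay to buy from $A$ rather than from $B$. The optimal joint profit exceeds that of the Gradwohl--Tennenholtz mechanism by exactly
\[
\int_0^t \min\Big\{\Pr\big(0<X\le \tfrac s2\big),\ \inf_{u>0}\Big(\Pr(0<X\le u)+\E\big[(\tfrac Xu-1)^+;\,X>s\big]\Big)\Big\}\,ds,
\]
which is always positive. The optimal mechanism hides consumers who mildly prefer $A$ among those who strongly prefer $A$. Firm $A$ quotes a high price to such an audience, and $B$ takes its mild members at a large markup. With uniformly distributed consumers, this raises the profit from $A$'s half of the market by about $48\%$. The proposition also allows a limit on the loss of each consumer, under a condition that holds whenever $F$ is log-concave.

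We then settle the original problem, in which only location mechanisms are available. With or without a limit on consumer losses, every optimal sale consists of at most two intervals, up to a null set (Proposition~\ref{prop:location}). Without a limit, selling $[0,1/2]$ is optimal exactly when $v$ reaches a threshold that we identify. The best sufficient condition in terms of $\beta$ alone is $v\ge t+t/\beta$ (Corollary~\ref{cor:threshold}). For some distributions with small $\beta$, location mechanisms obtain an arbitrarily small fraction of the optimal profit (Proposition~\ref{prop:gap}).

As in \cite{GT23}, these results evaluate a mechanism at its best equilibrium. We also compute the supremum of the profits that can be guaranteed in \emph{every} equilibrium, and show that both values are approached by finite, deterministic partitions of the consumers (Proposition~\ref{prop:finite}).

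Finally, we turn to Pareto improvements. The mechanism of \cite[Proposition~3]{GT23} remains optimal if consumers must be protected in every realization. If they need only be protected in expectation, it is never optimal: the firms can earn strictly more while every consumer strictly prefers the outcome to no sharing (Proposition~\ref{prop:pareto}).

\smallskip
\noindent\textbf{Related literature}~~~
The model, and the distinction between direct and indirect effects of sharing, come from \cite{GT22,GT23}. The timing of prices goes back to Thisse and Vives \cite{TV88}. The idea of withholding the rival's most loyal consumers in order to raise its uniform price appears in \cite{GT22}, and is central to Choe, Cong, and Wang \cite{CCW24}, who study sharing that benefits the data-rich firm itself. Our location mechanisms use this idea. What we add there is a characterization of the joint optimum over all measurable sets and for general densities. Falconer et al.\ \cite{F25} also study the sale of general signals to a competitor, but with binary states and actions, a privately informed buyer, and no price competition.

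Our work is also related to the literature on market segmentation. Firm $A$ turns out to act as a monopolist facing buyers with values $X$, so its incentive constraints are those of Bergemann, Brooks, and Morris \cite{BBM15}, and our audiences are relatives of their equal-revenue markets. Our objective is different: it depends on the prices quoted to consumers who do \emph{not} buy from $A$, and so it is not determined by that monopolist's profit and consumer surplus. In oligopoly, Elliott et al.\ \cite{EGKL} study information design by an intermediary, Bounie, Dubus, and Waelbroeck \cite{BDW21} the sale of partitions by a broker, and Ali, Lewis, and Vasserman \cite{ALV23} disclosure by consumers. Here the data belongs to one of the competitors, which always remains fully informed. Our construction is a continuous analogue of the classical greedy rule for scheduling unit jobs with deadlines (see \cite{L76}); we prove everything we need about it.

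\section{The Model}\label{sec:model}

A unit mass of consumers has locations $\theta\in[0,1]$, distributed according to $F$ with a continuous, strictly positive density. Buying from $A$ at price $p$ yields utility $v-t\theta-p$, buying from $B$ yields $v-t(1-\theta)-p$, and not buying yields $0$. Production is costless, prices are nonnegative, and $v>2t>0$. These are the assumptions of \cite{GT23}, and we maintain them throughout.

We describe a consumer by her \emph{type} $x=t(1-2\theta)$. Her value for $A$'s good is $a(x)=v-(t-x)/2>t$, and her value for $B$'s good is $a(x)-x$. The random type $X$ has law $G$, with a continuous, positive density $g$ on $[-t,t]$. Write
\[
\beta=\Pr(X\le0),\qquad H(q)=\Pr(0<X\le q),\qquad T(q)=\Pr(X\ge q).
\]
We use $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, and $\E[Z;W]$ denotes the expectation of $Z$ times the indicator of the event $W$.

A \emph{mechanism} consists of a rule that assigns each type a possibly random \emph{label}, together with a payment $r$ from $A$ to $B$.\footnote{Formally, the rule is a Markov kernel into a standard Borel space. All sets and price lists are Borel.} Events unfold as follows:
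\begin{enumerate}
\item The firms commit to a mechanism.
\item Firm $A$ announces a price for each label.
\item A consumer arrives. Firm $B$ sees her type and label, and offers her a personalized price.
\item The consumer chooses among $B$'s offer, $A$'s price for her label, and not buying.
\end{enumerate}
An indifferent consumer buys rather than abstains. If she is indifferent between the firms, she chooses $B$ when $B$'s price is positive, and $A$ otherwise.

The last two stages are easily solved. Suppose $A$ quotes $p$ to type $x$. If $x\ge p$, then $B$ cannot sell at a positive price, and the consumer pays $p$ to $A$. If $x<p$, then $B$ matches her best alternative and sells at price $\min\{p,a(x)\}-x$. In both cases her utility is
\begin{equation}\label{eq:utility}
a(x)-\min\{p,a(x)\}.
\end{equation}
Let $P$ be the random price that $A$ quotes to the arriving consumer. An \emph{equilibrium} is a price list that maximizes $A$'s profit $\E[P;X\ge P]$, followed by the play just described. We write $\Pi$ for the sum of the firms' profits.

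A \emph{location mechanism} is given by a set $M_B$ of types. Each $x\in M_B$ has label $x$, and all other types share one blank label. In \cite{GT23} the firms make simultaneous offers to consumers in $M_B$, which fixes $A$'s price to them at $x^+$. We keep this convention. Thus an equilibrium of a location mechanism has $P=X^+$ on $M_B$, and elsewhere a \emph{uniform price} $p$ that maximizes $p\,G([p,t]\setminus M_B)$. Such a price list is also an equilibrium in the sense above, so our upper bounds cover all the outcomes of \cite{GT23}.\footnote{Conversely, whenever one of our constructions reveals a type exactly, that type is positive and $A$ quotes it the price $x$. Our gains therefore do not come from changing the order of offers to such consumers.}

\section{No Data-Sharing}\label{sec:none}

Without data, firm $A$ earns $R(q)=qT(q)$ from the price $q$. Fix any maximizer $p_A$ of $R$; necessarily $0<p_A<t$. The resulting equilibrium is our benchmark \cite[Proposition~1]{GT23}. A mechanism and equilibrium are \emph{individually rational (IR)} if, after the payment $r$, each firm earns at least its benchmark profit. A suitable $r$ exists whenever $\Pi$ is at least the benchmark joint profit.

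By \eqref{eq:utility}, type $x$ has benchmark utility $a(x)-p_A$. For $c\in[p_A,\infty]$, call an equilibrium \emph{$c$-capped} if
\[
\min\{P,a(X)\}\le c\quad\text{almost surely},
\]
that is, if consumers lose at most $c-p_A$ relative to the benchmark, whichever label they draw. The case $c=\infty$ is the unconstrained problem of \cite[Proposition~2]{GT23}, and $c=p_A$ is the no-harm problem of \cite[Proposition~3]{GT23}. Given $c$, let
\[
\cb=\min\{c,t\},\qquad Y=\min\{X^+,c\},\qquad \Pi_c=\E[X^-+Y],\qquad D_c=\E[\min\{c,a(X)\};X\le 0].
\]
Here $\Pi_\infty=\E|X|$ is the joint profit under full sharing. The firm-optimal mechanism of \cite{GT23} shares the locations $[0,1/2]$, that is, the types $[0,t]$, and has uniform price $v-t/2$. Its joint profit is $\Pi_\infty+D_\infty$.

\begin{example}
If $F$ is uniform, then $p_A=t/2$, $\beta=1/2$, $\Pi_\infty=t/2$, and $D_\infty=v/2-3t/8$. The mechanism of \cite{GT23} earns $v/2+t/8$, of which $t/4$ comes from $A$'s half of the market.
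\end{example}

\section{The Direct and Indirect Effects}\label{sec:effects}

In this section we first compute what a quote is worth to the firms, and then bound how often $A$ can be induced to make a high quote. Both steps use one family of deviations: $A$ can replace all its prices above $s$ by a single price $u$. Hence every equilibrium satisfies
\begin{equation}\label{eq:ic}
u\Pr(X\ge u,\ P>s)\le \E[P;\,X\ge P>s]\qquad\text{for all }s\ge0,\ u>0.
\end{equation}

A revealed type $x>0$ pays $x$ to firm $A$. If she is instead quoted $p\in(x,t]$, she pays $p-x$ to firm $B$. The firms therefore gain from hiding her exactly when $p>2x$. The next lemma extends this comparison, made in \cite[Lemma~1]{GT23}, to all mechanisms.

\begin{lemma}\label{lem:direct}
In every $c$-capped equilibrium, $P\le\cb$ almost surely on $\{X>0\}$, and
\begin{equation}\label{eq:profit}
\Pi=\Pi_c+\underbrace{\E[\min\{P,a(X)\};X\le0]}_{V_1}+\underbrace{\E[P-2X;\,0<X<P]}_{V_2}-\underbrace{\E[Y-P;\,X>0,\,X\ge P]}_{V_3}.
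\end{equation}
Moreover, $V_1\le D_c$ and $V_3\ge0$.
\end{lemma}

\begin{proof}
For $s=t$ the right side of \eqref{eq:ic} is zero. Letting $u\downarrow0$ shows that $P\le t<a(X)$ almost surely on $\{X>0\}$, and the cap then gives $P\le c$ there. A consumer with $X\le0$ pays $X^-+\min\{P,a(X)\}$. One with $0<X<P$ has $Y=X$ and pays $P-X=Y+(P-2X)$. Every other consumer pays $P$, which is at most $\min\{X,c\}=Y$. Taking expectations gives \eqref{eq:profit} and $V_3\ge0$. The cap gives $V_1\le D_c$.
\end{proof}

The indirect effect limits the number of consumers who can be hidden. A unit mass of buyers at price $y$ can conceal a mass of at most $y/u-1$ of types in $[u,y)$, or else $A$ would cut its price to $u$. Accordingly, for $0\le s<\cb$ and $u>0$, define
\begin{equation}\label{eq:K}
S(s,u)=\E\big[(Y/u-1)^+;\,Y>s\big],\qquad K(s)=\inf_{u>0}\{H(u)+S(s,u)\}.
\end{equation}
These depend on $c$ through $Y$. The function $K$ is nonincreasing. Considering $u\ge s/2$ and $u<s/2$ separately gives
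\begin{equation}\label{eq:Kpos}
K(s)\ge\min\{H(s/2),T(s)\}>0\qquad\text{for }0<s<\cb.
\end{equation}

\begin{lemma}\label{lem:indirect}
In every $c$-capped equilibrium and for every $s\in(0,\cb)$,
\[
\Pr(0<X\le s/2,\ P>s)\le\min\{H(s/2),K(s)\}.
\]
\end{lemma}

\begin{proof}
Call the left side $w$. Clearly $w\le H(s/2)\le H(u)$ for $u\ge s/2$. For $u<s/2$, the event $\{X\ge u,P>s\}$ contains the disjoint events $\{u\le X\le s/2,P>s\}$ and $\{X\ge P>s\}$. By \eqref{eq:ic},
\[
\Pr(u\le X\le s/2,\ P>s)\le\E[P/u-1;\,X\ge P>s]\le S(s,u),
\]
where the last step uses $P\le Y$ on $\{X\ge P>s\}$. Thus $w\le H(u)+S(s,u)$ for all $u>0$.
\end{proof}

\section{Firm-Optimal Data-Sharing}\label{sec:firm}

\subsection{The Optimal Mechanism}

Lemma~\ref{lem:indirect} gives a separate bound for each price level $s$. The heart of our main result is that one mechanism meets these bounds at almost all levels simultaneously. Let
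\[
\Delta_c=\int_0^{\cb}\min\{H(s/2),K(s)\}\,ds,\qquad s^*=\sup\{s\in[0,\cb):H(s/2)\le K(s)\}.
\]
By \eqref{eq:Kpos} and the monotonicity of $K$, both numbers are positive.

\begin{proposition}\label{prop:main}
Fix $c\in[p_A,\infty]$. Every $c$-capped equilibrium of every mechanism satisfies
\[
\Pi\le\Pi_c+D_c+\Delta_c.
\]
Suppose that
\begin{equation}\label{eq:reg}
R(q)\le R(\cb)\qquad\text{for all }q\in[\cb,t].
\end{equation}
Then the bound is attained by an IR mechanism and a $c$-capped equilibrium of the following form:
\begin{enumerate}
\item Types $x\le0$ receive a blank label, on which $A$ quotes $\min\{c,v\}$.
\item Types $x>s^*/2$ receive the label $\min\{x,c\}$.
\item Types $0<x\le s^*/2$ receive a random label in $[s^*,\cb]$.
\end{enumerate}
On each numerical label $y$, firm $A$ quotes $y$.
\end{proposition}

Condition \eqref{eq:reg} is automatic when $c\ge t$ and when $c=p_A$. In particular, \emph{the unconstrained optimum is always $\Pi_\infty+D_\infty+\Delta_\infty$.} If $F$ is log-concave then so is $R(q)=qF(\frac12-\frac q{2t})$, and \eqref{eq:reg} holds for every $c\ge p_A$.

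\begin{proof}
Almost surely on $\{X>0\}$ we have $(P-2X)^+=\int_0^{\cb}\mathbf 1\{2X\le s<P\}\,ds$. Lemma~\ref{lem:indirect} therefore gives $V_2\le\Delta_c$, and the upper bound follows from Lemma~\ref{lem:direct}.

For the construction, put $z=s^*/2$. We have $H(s/2)\le K(s)$ for $s<s^*$, and the reverse inequality for $s^*<s<\cb$. Since $K$ is nonincreasing and $H$ is continuous, it follows that
\begin{equation}\label{eq:cross}
K(s)\ge H(z)\ \text{ for }s<s^*,\qquad K(s)\le H(z)\ \text{ for }s^*<s<\cb.
\end{equation}

\emph{Step 1: a candidate for the random labels.} For $s\in[0,\cb]$, let
\[
S^*(s,u)=\E[Y/u-1;\,Y>s,\,Y\ge s^*]\ \text{ for }0<u<z,\qquad S^*(s,z)=0,
\]
and define
\[
N(s,q)=\inf_{q\le u\le z}\{H(u)+S^*(s,u)\}-H(q)\qquad\text{for }0<q\le z.
\]
Let $N(s,0)$ be the limit as $q\downarrow0$, which is the infimum over $0<u\le z$. We will make $N(s,q)$ the mass of types in $(q,z]$ whose label exceeds $s$. Note that $N(\cb,q)=N(s,z)=0$.

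If $s<s^*$ and $u<z$, then $S^*(s,u)=\lim_{s'\uparrow s^*}S(s',u)\ge H(z)-H(u)$ by \eqref{eq:cross}. If $s^*<s<\cb$, then $S^*(s,u)=S(s,u)$ for $u<z$, while the terms of \eqref{eq:K} with $u\ge z$ are at least $H(z)$; hence $N(s,0)=\min\{H(z),K(s)\}$. Using \eqref{eq:cross} again, we obtain
\begin{equation}\label{eq:margins}
N(s,q)=H(z)-H(q)\ \text{ for }s<s^*,\qquad N(s,0)=K(s)\ \text{ for }s^*<s<\cb.
\end{equation}

\emph{Step 2: $N$ defines a measure.} Fix $s<s'$. Let
\[
\psi(u)=H(u)+S^*(s',u),\qquad d(u)=S^*(s,u)-S^*(s',u),
\]
and
\[
e(q)=N(s,q)-N(s',q)=\inf_{[q,z]}(\psi+d)-\inf_{[q,z]}\psi.
\]
The function $d$ is nonnegative and nonincreasing on $(0,z]$, so
\begin{equation}\label{eq:ed}
0\le e(q)\le d(q).
\end{equation}
We claim that $e$ is nonincreasing. Let $0<q<q'\le z$. For $u\in[q,q')$ we have $d(u)\ge d(q')\ge e(q')$. For $u\in[q',z]$ we have $\psi(u)+d(u)\ge\inf_{[q',z]}\psi+e(q')$. In both cases $\psi(u)+d(u)\ge\inf_{[q,z]}\psi+e(q')$, and so $e(q)\ge e(q')$.

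The claim says that $N$ has nonnegative increments on rectangles. Applying it to the pairs $(s,\cb)$ and $(0,s)$ gives
\[
0\le N(s,q)-N(s,q')\le H(q')-H(q).
\]
Thus $N$ is continuous in $q\in[0,z]$, uniformly in $s$. By \eqref{eq:ed} it is right-continuous in $s$ for each $q>0$, and by uniformity also for $q=0$. Hence there is a measure $\nu$ on pairs $(y,x)\in(0,\cb]\times(0,z]$ with
\[
\nu\big((s,\cb]\times(q,z]\big)=N(s,q).
\]
By \eqref{eq:margins}, its $x$-marginal is $G$ restricted to $(0,z]$, and it is concentrated on $\{y\ge s^*\}$. Inequality \eqref{eq:ed} states that
\begin{equation}\label{eq:capacity}
\nu\big(W\times(q,z]\big)\le\E[Y/q-1;\,Y\in W,\,Y\ge s^*]\qquad(0<q<z)
\end{equation}
for all intervals $W=(s,s']$. Both sides are finite measures in $W$, so it holds for all Borel $W$. We draw the label of a type $x\in(0,z]$ from the conditional law of $y$ given $x$ under $\nu$.

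\emph{Step 3: the prices form an equilibrium.} On the blank label every price earns zero. Let $\lambda(W)=\Pr(Y\in W,\,X>z)$. Letting $q\downarrow0$ in \eqref{eq:capacity} shows that the $y$-marginal of $\nu$ is absolutely continuous with respect to $\lambda$. We may therefore write $\nu(dy,dx)=\lambda(dy)\,\nu_y(dx)$ for finite measures $\nu_y$. Apply \eqref{eq:capacity} at rational $q$ and take limits from the left. For $\lambda$-almost every $y$, this gives
\[
\nu_y([q,z])\le y/q-1\qquad\text{for all }q\in(0,z].
\]
Consider $A$'s revenue on such a label $y$, per unit mass of types above $z$. A price $q\in(0,z]$ earns $q(1+\nu_y([q,z]))\le y$. A price $q\in(z,y]$ earns $q$. A price $q>y$ earns zero unless $y=c<t$, in which case it earns $R(q)/T(c)\le c$ by \eqref{eq:reg}. So the price $y$ is optimal. All prices are at most $c$, so the equilibrium is $c$-capped.

\emph{Step 4: profits.} By construction $V_1=D_c$ and $V_3=0$. Since $2x\le s^*\le y$ holds $\nu$-almost everywhere, \eqref{eq:margins} yields
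\[
V_2=\int(y-2x)\,d\nu=\int_0^{\cb}\nu(2x\le s<y)\,ds=\int_0^{s^*}H(s/2)\,ds+\int_{s^*}^{\cb}K(s)\,ds=\Delta_c.
\]
Finally, the benchmark is itself $c$-capped, so its joint profit is no larger. Some payment $r$ thus makes the mechanism IR.
\end{proof}

\begin{example}\label{ex:uniform}
Let $F$ be uniform, $c=\infty$, and $t=1$. The function $H(u)+S(s,u)$ is convex on $(0,1]$ and constant afterwards. For $u\le s$ it equals $\frac12\big(u+\frac{1-s^2}{2u}-1+s\big)$. When $s\ge1/\sqrt3$, the stationary point $u=\sqrt{(1-s^2)/2}$ lies in this range, and so
\[
K(s)=\tfrac12\Big(\sqrt{2(1-s^2)}-1+s\Big).
\]
This equals $H(s/2)=s/4$ at $s^*=2(1+\sqrt{10})/9\approx0.925$. Therefore
\[
\Delta_\infty=\frac{(s^*)^2}{8}+\int_{s^*}^1K(s)\,ds\approx0.119.
\]
Consumers located roughly in $[0.269,0.5)$ are hidden among those in $[0,0.038]$. The profit from $A$'s half of the market rises from $0.25$ to about $0.369$.
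\end{example}

\subsection{Optimal Location Mechanisms}

We now return to the mechanisms of \cite{GT23}. Under a uniform price $p$, there are two reasons to withhold a positive type. Types below $p/2$ are more profitable when hidden, and types above $p$ make $A$ willing to charge $p$. For both purposes the lowest available types are best. This suggests sharing a set of the form
\begin{equation}\label{eq:two}
M(z,p,y)=(z,p)\cup(y,\cb],\qquad 0\le 2z\le p\le y\le\cb.
\end{equation}
Call such a triple \emph{admissible} if $p$ is an optimal uniform price when $M(z,p,y)$ is shared. The admissible triples form a compact set, because $A$'s revenue is continuous in the triple and the price. This set contains $(0,p_A,\cb)$. We can thus define
\begin{equation}\label{eq:Gamma}
\Gamma_c=\max_{(z,p,y)\text{ admissible}}\left\{\beta p+\int_0^z(p-2x)\,dG-\int_p^y(x-p)\,dG-(\cb-p)T(\cb)\right\},
\end{equation}
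which does not depend on $v$.

\begin{proposition}\label{prop:location}
Fix $c\in[p_A,\infty]$. The maximal joint profit over $c$-capped equilibria of location mechanisms is $\Pi_c+\Gamma_c$ if $c<t$, and $\Pi_c+\max\{\Gamma_c,D_c\}$ if $c\ge t$. Up to a null set, every optimal $M_B$ has the form \eqref{eq:two}.
\end{proposition}

\begin{proof}
An admissible triple gives a $c$-capped equilibrium. By \eqref{eq:profit}, its profit is $\Pi_c$ plus the expression in \eqref{eq:Gamma}. If $c\ge t$, then sharing $M(0,0,0)=(0,t]$ with uniform price $\min\{c,v-t/2\}$ is a $c$-capped equilibrium with profit $\Pi_c+D_c$. So the stated values are attained.

Now take any $c$-capped equilibrium of a location mechanism, with unshared set $U$ and uniform price $p$. Suppose first that $G(U\cap(0,t])=0$. Then almost every positive type is quoted $P=X$, so $c\ge t$ and $V_2=V_3=0$. Hence $\Pi\le\Pi_c+D_c$. Shared negative types are quoted $0$, so equality requires $M_B=(0,t]$ up to a null set.

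Suppose next that $G(U\cap(0,t])>0$. Firm $A$ can then earn a positive amount on $U$, so $0<p<t$. The cap implies that $p\le\cb$ and that $U$ contains almost all of $(\cb,t]$. Choose $z\in[0,p/2]$ and $y\in[p,\cb]$ with
\[
G((0,z])=G(U\cap(0,p/2]),\qquad G([p,y])=G(U\cap[p,\cb]).
\]
Replace $M_B$ by $M(z,p,y)$. Among positive types, this moves the unshared mass in each of $(0,p/2]$ and $[p,\cb]$ to the bottom of that interval, and removes the unshared mass in $(p/2,p)$. Demand at the uniform price $p$ is unchanged, and demand at every other positive price weakly falls. So $(z,p,y)$ is admissible.

The replacement weakly raises $V_1$, to $\beta p$. It weakly raises $V_2$, because $p-2x$ is strictly decreasing and is negative on $(p/2,p)$. It weakly lowers $V_3$, because $x-p$ is strictly increasing on $[p,\cb]$. One of these changes is strict unless $M_B=M(z,p,y)$ up to a null set. This proves both claims.
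\end{proof}

We can now say exactly when the mechanism of \cite[Proposition~2]{GT23} is optimal in its own class. Note that $t+t/\beta<5t/(2\beta)$ for every $\beta\in(0,1)$.

\begin{corollary}\label{cor:threshold}
Let $c=\infty$, and consider sharing the locations $[0,1/2]$ with uniform price $v-t/2$.
\begin{enumerate}
\item This maximizes joint profits among location mechanisms if and only if
\[
v\ge\frac1\beta\Big(\Gamma_\infty+t\int_{1/2}^1\theta\,dF(\theta)\Big).
\]
\item If $v\ge t+t/\beta$, then $[0,1/2]$ is the only optimal set of locations up to null sets, and the mechanism is IR with $r=0$.
\item For all $\beta\in(0,1)$ and $2t<v<t+t/\beta$, there is an $F$ with $1-F(1/2)=\beta$ under which another location mechanism is strictly better.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim is the inequality $D_\infty\ge\Gamma_\infty$, since $D_\infty=\beta v-t\int_{1/2}^1\theta\,dF$.

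For the second, \eqref{eq:Gamma} gives $\Gamma_\infty\le t(\beta+H(t/2))<t$, whereas $D_\infty\ge\beta(v-t)\ge t$. So only the first case in the proof of Proposition~\ref{prop:location} can be optimal. Firm $A$ earns $\E X^+\ge R(p_A)$. Firm $B$ earns $\E X^-+D_\infty>\E X^-+p_A\ge\E(p_A-X)^+$, and the last term is its benchmark profit.

For the third, take a small $\eta>0$ and let $p=(1-\eta)t$. Choose a continuous, positive $g$ that is constant on $[p,t]$ with mass $\eta$ there, has mass $\eta$ on $(\eta p,p)$, and has mass $1-\beta-2\eta$ on $(0,\eta p]$. Place the remaining mass $\beta$ on $[-t,0]$ so that its mean location $\theta$ is at least $1-\eta$. Share the types $(\eta p,p)$. The uniform price $p$ earns $\eta p$. A price $q\le\eta p$ earns at most $q$, and a price $q\in(\eta p,p)$ earns $\eta q$. On $[p,t]$ the revenue is proportional to $q(t-q)$, which is decreasing there. So $(\eta p,p,t)$ is admissible, and
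\[
\Gamma_\infty\ge\beta p+(1-\beta-2\eta)(1-2\eta)p,\qquad D_\infty\le\beta(v-t+\eta t).
\]
As $\eta\to0$, the first bound tends to $t$ and the second to $\beta(v-t)<t$.
\end{proof}

\subsection{The Loss from Selling Exact Locations}

A location mechanism hides consumers behind one price, whereas the optimal mechanism uses a whole range of prices. The difference can account for nearly all of the profit.

\begin{proposition}\label{prop:gap}
Let $c=\infty$. The optimal joint profit is strictly greater than that of the best location mechanism. For every fixed $v>2t$, the ratio between the two is unbounded as $F$ varies.
\end{proposition}

\begin{proof}
Every equilibrium has $V_1\le D_\infty$, $V_2\le\Delta_\infty$, and $V_3\ge0$. If a location mechanism shares almost all positive types, then $V_2=0<\Delta_\infty$. Otherwise its uniform price satisfies $0<p<t$, and $V_1\le\beta p<D_\infty$. This proves the first claim. In the latter case, letting $s\uparrow p$ in Lemma~\ref{lem:indirect} gives $V_2\le p\lim_{s\uparrow p}K(s)$. So every location mechanism satisfies
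\begin{equation}\label{eq:locbound}
\Pi\le\E|X|+\beta v+\sup_{0<s<t}sK(s).
\end{equation}

Normalize $t=1$ and take $\delta\in(0,1/4)$. Choose a continuous, positive density with $g(x)=\delta^3/x^3$ on $[\delta,1]$, and with mass at most $\delta^2$ outside $[\delta^2,2\delta^2]\cup[\delta,1]$. The interval $[\delta,1]$ has mass at most $\delta/2$, so $H(2\delta^2)\ge1/2$. Also $\beta\le\delta^2$, and
\[
\E[X;X>s]=\delta^3(1/s-1)\qquad\text{for }s\ge\delta.
\]
It follows that $\E|X|\le4\delta^2$. Taking $u=1$ in \eqref{eq:K} gives $K\le1$, and taking $u=\delta^2$ gives $K(s)\le\delta^2+\delta/s$ for $s\ge\delta$. By \eqref{eq:locbound}, location mechanisms earn at most $(4+v)\delta^2+2\delta$.

Now let $s\in[\delta,1/2]$. Then $H(s/2)\ge1/2$, and $H(u)\ge1/2$ for $u\ge2\delta^2$. For $u<2\delta^2$ and $x>s$ we have $x/u-1\ge x/(4\delta^2)$, so $S(s,u)\ge\frac\delta4(\frac1s-1)\ge\frac{\delta}{8s}$. Hence
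\[
\Delta_\infty\ge\int_\delta^{1/2}\frac{\delta}{8s}\,ds=\frac\delta8\ln\frac1{2\delta},
\]
and the ratio tends to infinity as $\delta\to0$.
\end{proof}

\subsection{Finite Mechanisms and Equilibrium Selection}

The mechanism of Proposition~\ref{prop:main} uses a continuum of random labels, and it resolves $A$'s indifferences in the firms' favor. The second concern also arises in \cite{GT23}, where it is met with a mechanism that improves on no sharing in every equilibrium but is not optimal. We show that the gain $\Delta_\infty$ depends on neither feature, and we find the exact cost of unfavorable equilibrium selection. Call a mechanism \emph{finite} if it is deterministic and has finitely many labels, each assigned to a finite union of intervals. Finite mechanisms have equilibria, since $A$'s revenue on each label is continuous in the price and vanishes above $t$.

\begin{proposition}\label{prop:finite}
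Let $\underline\Pi=\Pi_\infty+\beta t+\Delta_\infty$, and let $\eps>0$.
\begin{enumerate}
\item Every mechanism that has an equilibrium has one with $\Pi\le\underline\Pi$.
\item Some finite mechanism has $\Pi\ge\underline\Pi-\eps$ in every equilibrium.
\item Some finite mechanism has $\Pi\ge\Pi_\infty+D_\infty+\Delta_\infty-\eps$ in some equilibrium.
\end{enumerate}
\end{proposition}

\begin{proof}
Prices above $t$ sell nothing, so lowering them to $t$ turns any equilibrium into a $t$-capped equilibrium. Proposition~\ref{prop:main} bounds its profit by $\Pi_t+D_t+\Delta_t=\underline\Pi$.

For the second claim, take $z$ and $\nu$ from the proof of Proposition~\ref{prop:main} with $c=\infty$. Fix $\tau>1$ and an integer $n$. Cut $(z,t]$ into finitely many intervals $I_j=(s_j,s_{j+1}]$ with $s_{j+1}\le\tau s_j$, using $2z$ as one of the cut points. The $y$-marginal of $\nu$ is atomless, so it charges only intervals with $s_j\ge2z$. For $k=1,\dots,n$ let $J_k=(z\tau^{-k},z\tau^{1-k}]$. Since $\sum_j\nu(I_j\times J_k)=G(J_k)$, there are disjoint intervals $Q_{jk}\subseteq J_k$ with
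\[
G(Q_{jk})=\tau^{-4}\,\nu(I_j\times J_k).
\]
Give label $j$ to $I_j\cup\bigcup_kQ_{jk}$, and one further label to the rest of $(0,z]$. Add the types $x\le0$ to the label of the highest $I_j$; this does not affect $A$'s revenue at any price.

On label $j$, the price $s_j$ earns $s_jG(I_j)$. We claim that every lower price $q$ earns strictly less. This is clear unless $s_j\ge2z$ and $0<q\le z$. In that case put $\rho=s_j/q\ge2$. Every $J_k$ that meets $[q,z]$ lies in $(q/\tau,z]$. By \eqref{eq:capacity},
\[
G\Big([q,z]\cap\bigcup_kQ_{jk}\Big)\le\tau^{-4}(\tau^2\rho-1)\,G(I_j)<(\rho-1)\,G(I_j),
\]
because $\tau^2\rho-1\le(2\tau^2-1)(\rho-1)<\tau^4(\rho-1)$. So $q$ earns less than $q\rho\,G(I_j)=s_jG(I_j)$, as claimed.

In every equilibrium, then, the price on label $j$ lies in $[s_j,s_{j+1}]$ and earns $A$ at least $s_jG(I_j)$. Firm $B$ earns at least $s_j-z\tau^{1-k}$ from almost every type in $Q_{jk}$, and at least $t/\tau-x$ from each $x\le0$. Hence
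\[
\Pi\ge\frac{\E[X;X>z]}{\tau}+\E X^-+\frac{\beta t}{\tau}+\tau^{-4}\int_{\{x>z\tau^{-n}\}}\Big(\frac y\tau-\tau x\Big)d\nu.
\]
Let $n\to\infty$ and then $\tau\downarrow1$. Since $\int(y-x)\,d\nu=\Delta_\infty+\E[X;0<X\le z]$, the right side tends to $\underline\Pi$.

For the third claim, give the types $x\le0$ their own label instead, and let $A$ quote $v$ on it. This replaces $\beta t/\tau$ by $D_\infty$ in the last display.
\end{proof}

\begin{example}
For uniform $F$, Example~\ref{ex:uniform} gives $\underline\Pi\approx1.119\,t$. By comparison, the mechanisms of \cite[Section~3.3]{GT22}, which share the locations $[\eps,1/2)$, have joint profit approaching $t$ as $\eps\to0$.
\end{example}

\section{Pareto-Improving Data-Sharing}\label{sec:pareto}

Up to endpoints, the Pareto-improving mechanism of \cite[Proposition~3]{GT23} shares the types $(p_A/2,p_A)$ and keeps the uniform price $p_A$. This price stays optimal, because sharing leaves demand at $p_A$ unchanged and raises it nowhere. Denote the mechanism by $M^\circ$ and its joint profit by $\Pi^\circ$. For $c=p_A$ it has $V_1=D_c$, $V_2=\E[(p_A-2X)^+;X>0]$, and $V_3=0$. By Lemma~\ref{lem:direct}, none of these terms can be improved in a $p_A$-capped equilibrium. So $M^\circ$ is optimal among all mechanisms that protect consumers in every realization, and in particular $\Pi^\circ$ is at least the benchmark joint profit.

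The conclusion changes if a consumer evaluates the mechanism knowing her location but not yet her label. A loyal customer of $A$ will accept an occasional high quote in return for an occasional low one. She buys from $A$ either way, so this lottery costs the firms nothing, and the high quote lets them hide additional consumers.

\begin{proposition}\label{prop:pareto}
For every no-sharing price $p_A$, there are a mechanism and an equilibrium with $\Pi>\Pi^\circ$ in which both firms, and every type $x\in[-t,t]$, have strictly higher expected payoff than in the benchmark.
\end{proposition}

\begin{proof}
Write $p=p_A$. The derivative $R'(q)=T(q)-qg(q)$ is continuous and is negative at $t$, so there is an $h\in(p,t)$ such that $R$ decreases on $I=[h,t]$. Let
\[
J=\big(p/2,\ \min\{3p/4,h/2\}\big),\qquad m=\E[X\mid X\in J]<p,\qquad \sigma=\frac{h-p}{p-m}.
\]
To \emph{scatter} a consumer means to give her a label drawn from $G$ conditioned on $J$, independently of her type. For a small $\eps>0$, modify $M^\circ$ in two steps:
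\begin{enumerate}
\item Each type in $I$ receives a new label $*$ with probability $\eps$, is scattered with probability $\sigma\eps$, and otherwise stays blank. Each type in $J$ receives the label $*$ with probability $\eps T(h)$.
\item Then, independently and with probability $\eps^2$, the consumer's label is discarded and she is scattered.
\end{enumerate}
Let $A$ quote $h$ on $*$, $y$ on each label $y\in(p/2,p)$, and $p$ on the blank label. We check that these prices are optimal for small $\eps$. On $*$ and on the blank label we omit the common factor $1-\eps^2$.

On $*$, a price $q\ge h$ earns $\eps R(q)\le\eps R(h)$. A price $q\in(h/2,h)$ has the same demand as $h$. A price $q\le h/2$ earns at most $\frac h2\cdot2\eps T(h)=\eps R(h)$.

A label $y\notin J$ reveals the type. On a label $y\in J$, the measure of types, relative to $G(dy)$, consists of an atom at $y$ of mass at least $1/2$ and a part with density at most $C\eps$. Here $C$ depends on neither $y$ nor $\eps$. Cutting the price from $y$ to $q$ loses at least $(y-q)(1/2-tC\eps)\ge0$. A price above $y$ earns at most $t^2C\eps$, whereas $y$ earns at least $p/4$.

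On the blank label, a fraction $\rho=(1+\sigma)\eps$ of $I$ is missing, so $p$ earns $R(p)-\rho pT(h)$. A price $q\in[p,h]$ earns $R(q)-\rho qT(h)$, which is no more. A price $q>h$ earns $(1-\rho)R(q)\le R(p)-\rho R(p)$, which is no more since $R(p)\ge pT(h)$. A price in $[p/2,p)$ has the same demand as $p$. A price $q\le p/2$ earns at most $R(q)-qG((p/2,p))$. The maximum of this expression on $[0,p/2]$ is strictly below $R(p)$ and does not depend on $\eps$. So we have an equilibrium.

All quotes are below $t$, so by \eqref{eq:utility} a consumer cares only about her expected quote. After the first step, this is $p+\eps(h-p)-\sigma\eps(p-m)=p$ on $I$, at most $3p/4+\eps t<p$ on $J$, and at most $p$ elsewhere. After the second step it is at most $p-\eps^2(p-m)$ for every type. Thus every type strictly gains.

In the first step, types in $I$ always buy from $A$, and still pay $p$ on average. A type $x\in J$ with label $*$ pays $h-x$ instead of $x$. The second step changes joint profit by at most $2t\eps^2$, since all payments lie in $[0,2t]$. Therefore
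\[
\Pi\ge\Pi^\circ+\eps\,T(h)\int_J(h-2x)\,dG-2t\eps^2>\Pi^\circ
\]
for small $\eps$. A payment $r$ that splits the gain over the benchmark makes both firms strictly better off.
\end{proof}

\begin{remark}
Under $M^\circ$, only the consumers whose data is sold gain strictly. Under Proposition~\ref{prop:pareto} all consumers do, in expectation. Some of them lose in some realizations, and by the discussion above this cannot be avoided once $\Pi>\Pi^\circ$.
\end{remark}

\section{Conclusion}

We determined the maximal joint profit from selling data to a competitor in a covered Hotelling market, both when arbitrary information can be sold and when only exact locations can. The firms do best by pooling the buyer's least attached customers with its most attached ones, and a small amount of such pooling is compatible with making every consumer better off in expectation. Two problems remain open for general mechanisms: the exact optimum for caps $p_A<c<t$ at which \eqref{eq:reg} fails, and the exact optimum when consumers are protected only in expectation. We have also not examined how the opt-in regulation of \cite{GT23} interacts with pooled labels.

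\end{document}
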